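# A one-pole condition for arbitrarily rare transmission in linear control over communication channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponentially stable linear loop whose outputs reach the controller through zero-order holds. The controller is fixed, and the sensors, which know the state, choose only when to send their true readings. We ask whether stability forces a positive average transmission rate. Under generic minimality and spectral assumptions, it does not whenever some nonempty set of sensors can be disconnected so as to leave at most one unstable pole. Asynchronous policies then give global exponential stability at arbitrarily low rates, with a fixed dwell time and a fixed overshoot bound, although the guaranteed decay becomes slow. If in addition all open-loop poles are unstable, one finite schedule sends every state to zero. The number one cannot be replaced by two. Asynchrony cannot be dispensed with either: on an open set of loops satisfying the condition, synchronous policies obey a positive lower bound on the rate.

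## 1 Introduction

Event-triggered control aims to close a feedback loop with few transmissions [2,3,4,6]. A common requirement is that the controller, designed for a continuous connection, be left alone. It then receives held samples of the output, and the transmission times are the only design variables.

Forni, Galeani, Nešić and Zaccarian [1] call the devices that choose these times *transmission-lazy sensors*. They give a synchronous policy, in which all sensors transmit together, and an asynchronous one. In the latter every sensor knows the state of the loop but refreshes only its own output, and tunable weights move the load from one sensor to another. This architecture raises a question that we have not found in the literature. Does asynchrony merely redistribute an unavoidable load, or can it remove a rate limit that binds every synchronous policy?

We show that it can remove the limit. A sensor that stays silent while the others work retains an old value, and this value can serve as a control input. Let $u$ be the least number of unstable poles that can be left by disconnecting a nonempty set of sensors. The contribution is as follows.

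- For generic loops with $u\le1$, a bounded number of transmissions steers every state to one from which the loop converges to a rest point with no further transmission. Exponential stability is therefore possible at any positive average rate (Theorems 1 and 2). The open loop may have any number of unstable poles.
- There is an open set of such loops on which all synchronous policies obey a positive lower bound on the rate (Theorem 3(a)).
- There is an open set of loops with $u=2$ on which each sensor obeys such a bound, whatever the other does (Theorem 3(b)).

In particular, a generic single-sensor loop has no rate limit once its sensor is duplicated and the copy is given a small weight, although this does not alter the nominal loop (Corollary 1).

Within the existing literature, the closest optimization result that we know is [5]. It nearly maximizes the average inter-sample time of a fixed state feedback, among synchronous policies that respect the deadlines of a reference triggering rule. The asynchronous designs in [1,3,4] prove stability for specific rules and do not determine the infimal rate. Stabilization at any positive rate is known when the receiver is designed to decode the event times [7,8]. Here the receiver is a hold followed by the original controller, and it decodes nothing. Sensor redundancy is exploited in [15] for a different purpose, to reduce the power of coded transmissions over a Gaussian channel.

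Sections 2 and 3 give the notation and the model. Section 4 contains the main result and Section 5 the lower bounds. Section 6 treats output feedback and robustness, and Section 7 gives examples.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$. The $i$th column of $B$ is $B_i$ and the $i$th row of $C$ is $C_i$. An eigenvalue is *unstable* if its real part is positive. Eigenvalues are counted with algebraic multiplicity. A *cone* is a set invariant under multiplication by positive scalars.

We use two classical theorems.

- *Perron–Frobenius theorem for cones* [13]. Let $\mathcal G\subset\mathbb R^n$ be a closed convex cone with nonempty interior and $\mathcal G\cap(-\mathcal G)=\{0\}$. If $M\mathcal G\subset\mathcal G$, then the spectral radius of $M$ is an eigenvalue of $M$.
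- *Borsuk–Ulam theorem* [14]. There is no continuous odd map $\mathbb S^n\to\mathbb R^n\setminus\{0\}$.

## 3 The transmission-lazy closed-loop system

As in [1], let $x\in\mathbb R^n$ be the state of the controller–plant cascade, $y=Cx\in\mathbb R^q$ its output, and $\nu\in\mathbb R^q$ the vector of held samples:

$$
\dot x=Ax+B\nu,\qquad \dot\nu=0,\qquad \nu_i^+=C_ix\ \text{ when sensor } i \text{ transmits.}\tag{1}
$$

All sensors transmit at $t=0$, and bounded intervals contain finitely many transmissions. If $N_i(t)$ counts the transmissions of sensor $i$ in $[0,t]$, the *rate* of a solution is $\limsup_{t\to\infty}\sum_iN_i(t)/t$. A schedule has *dwell time* $\Delta$ if distinct transmission instants are at least $\Delta$ apart.

**Assumption 1.** The nominal closed-loop matrix $F:=A+BC$ is Hurwitz.

For $E\subset\{1,\dots,q\}$, the loop with only the sensors in $E$ connected has the matrix

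$$
F_E:=A+\sum_{i\in E}B_iC_i .
$$

**Assumption 2.** There are a set $E$, possibly empty, and a sensor $j\notin E$ such that:

**(H1)** $F_E$ has at most one unstable eigenvalue, and none on the imaginary axis;

**(H2)** $(A,B_j)$ is controllable and $(C_j,A)$ is observable;

**(H3)** $A$ has no nonzero eigenvalue on the imaginary axis.

For an open dense set of triples $(A,B,C)$, condition (H2) holds for all $j$ and no $F_E$, including $F_\emptyset=A$, has an eigenvalue on the imaginary axis. These are the loops that we call generic. For them, Assumption 2 says exactly that $u\le1$.

Condition (H3) allows integrators. We denote by $n_0\ge0$ the multiplicity of $0$ as an eigenvalue of $A$.

## 4 State feedback: arbitrarily low rates

### 4.1 Bursts and parked states

Define

$$
\Gamma(h):=\int_0^he^{As}ds,\qquad M(h):=I+\Gamma(h)F,\qquad M_E(h):=I+\Gamma(h)F_E .
$$

If all sensors transmit at time $0$ and then stay silent, then $x(t)=M(t)x(0)$.

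A *burst* is a finite schedule that opens and closes with a transmission of all sensors. It maps the initial value of $x$ to the final one by a matrix. Together with $I$, these matrices form a semigroup $\mathcal S$, which contains every $M(h)$. Multiplying all the times of a burst by $s\in[0,1]$ gives a continuous path in $\mathcal S$ from $I$ to its matrix. We call this operation *time scaling*.

Write $\mathbb R^n=X_u\oplus X_{cs}$, where $X_u$ is the spectral subspace of $A$ for its unstable eigenvalues and $X_{cs}$ that for the others. The *parked* states form the subspace

$$
\mathcal P:=\{x:\ Fx\in X_{cs}\}.
$$

By (H3), there is a constant $K_0$ such that

$$
|M(t)x|+|Cx|\le K_0(1+t)^{n_0}|x|\qquad(x\in\mathcal P,\ t\ge0).\tag{2}
$$

If $n_0=0$, the silent solution from a parked state converges to a rest point of (1).

### 4.2 The transmission policy

**Theorem 1.** *Under Assumptions 1 and 2, there are $N,T,\Delta>0$ such that every $x\in\mathbb R^n$ is sent into $\mathcal P$ by a burst with at most $N$ transmissions, duration at most $T$ and dwell time $\Delta$. If moreover all eigenvalues of $A$ are unstable, then a single burst sends every $x$ to $0$.*

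A *table policy* with cycle length $H$ consists of finitely many schedules on $[0,H)$, each opening with a transmission of all sensors. Each schedule has an associated cone, and these cones cover $\mathbb R^n$. At time $kH$ the sensors start the first schedule whose cone contains $x(kH)$. Thus a sensor needs the state, as in [1], and a common clock.

**Theorem 2.** *Under Assumptions 1 and 2, there are $K,\Delta>0$ with the following property. For every sufficiently large $H$ there is a table policy with cycle length $H$, dwell time $\Delta$ and at most $K(1+n_0\ln H)$ transmissions per cycle, whose solutions satisfy*

$$
|x(t)|+|\nu(t)|\le K\,2^{-t/H}|x(0)|\qquad(t\ge0).\tag{3}
$$

*In particular, the infimum of the rates compatible with global exponential stability is zero.*

**Corollary 1.** *Let $(A,b,c)$ be a minimal single-sensor loop satisfying Assumption 1 and (H3). Install two copies of the sensor and feed the controller with $(1-\varepsilon)\nu_1+\varepsilon\nu_2$. For all small $\varepsilon>0$, the conclusions of Theorems 1 and 2 hold.*

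Indeed, $F=A+bc$ is unchanged and $F_{\{1\}}=A+(1-\varepsilon)bc$ is Hurwitz for small $\varepsilon$. So Assumption 2 holds with $E=\{1\}$ and $j=2$.

Since $K$ and $\Delta$ do not depend on $H$, lowering the rate requires neither faster bursts nor larger transients. The price is the decay rate in (3). The proof is an existence argument, and it gives no explicit bound on $N$.

**Remark 1** (*Comparison with selected literature*). Theorem 1 can be read as a pointwise stabilization result for a matrix semigroup, a subject studied in [9]. Deducing controllability from the contractibility of an invariant set is an idea from the theory of semigroups in Lie groups [10,11]. Lemma 4 below is an explicit instance of a universal nonsingular control [12], and the inductive construction of odd maps is standard [14]. The ingredients specific to lazy sensors are Lemmas 2 and 3. They rest on the rule "transmit if the reading exceeds the held value", whose effect is continuous in the state although the decision is binary.

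### 4.3 Proof of Theorem 1

We show that the states reachable from an unparkable state would form, up to scalar factors, a symmetric set in which every sphere can be contracted. The Borsuk–Ulam theorem excludes this.

If $X_u=\{0\}$, every state is already parked. If $n=1$ and $A>0$, then $F<0$, so $M(h)=0$ for some $h$. We may therefore assume $X_u\ne\{0\}$ and $n\ge2$.

**Setting.** Put $b:=B_j$, $c:=C_j$ and $p:=-F_E^{-1}b\neq0$. Since $(M_E(h)-I)/h\to F_E$ as $h\to0$, condition (H1) gives two cases for all small $h_0>0$.

- If $F_E$ is Hurwitz, all eigenvalues of $M_E(h_0)$ lie in the open unit disc. We set $v=0$, $\ell=0$ and $\mu=1$.
- Otherwise the same holds except for one simple eigenvalue $\mu>1$. We let $v$ and $\ell$ be right and left eigenvectors for it, with $\ell v=1$.

In both cases

$$
M_E(h_0)^m-\mu^mv\ell\to0\qquad(m\to\infty).\tag{4}
$$

We also choose $h_0$ so that $p$ is not an eigenvector of $M_E(h_0)$. This is possible because $M_E(h)p=p-\Gamma(h)b$, and controllability prevents $\Gamma(h)b$ from staying in the line $\mathbb Rp$ on an interval. Consequently

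$$
\mathcal A:=\{\alpha v+\beta p:\ \alpha\in\mathbb R,\ \beta\ge0\}\cap\mathbb S^{n-1}
$$

is a point in the first case and a closed half-circle in the second.

**Lemma 1.** *Let $G$ be nonsingular. Then $\Gamma(h)G$ is nonsingular for every $h>0$. For all large $h$, no nonzero vector of $X_u$ has a bounded forward orbit under $I+\Gamma(h)G$.*

*Proof.* An eigenvalue $\lambda$ of $A$ gives the eigenvalue $(e^{\lambda h}-1)/\lambda$ of $\Gamma(h)$, read as $h$ when $\lambda=0$. It is nonzero by (H3).

As $h\to\infty$, the matrix $\Gamma(h)^{-1}$ decays exponentially on $X_u$ and converges on the stable subspace of $A$. On the generalized kernel of $A$ it equals $h^{-1}$ times a polynomial in $hA$. Hence $R:=G^{-1}\Gamma(h)^{-1}$ grows at most polynomially, and it decays exponentially on $X_u$.

Let $Y$ be the subspace of vectors with bounded forward orbit, and let $r=\dim Y$. It is invariant under $\Gamma(h)G$, whose eigenvalues on $Y$ have modulus at most $2$. So $Y$ is invariant under $R$, and $|\det(R|_Y)|\ge2^{-r}$. If $w\in Y\cap X_u$ is a unit vector, Hadamard's inequality gives

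$$
2^{-r}\le|Rw|\,|R|^{r-1},
$$

which is false for large $h$. ∎

**A change of sign.** Consider the auxiliary system in which $\nu_i\equiv0$ for $i\notin E$, and the sensors in $E$ transmit together at times $0=t_0<t_1<\cdots$. Its solutions satisfy

$$
w(t_k+s)=M_E(s)w(t_k),\qquad0\le s\le t_{k+1}-t_k .\tag{5}
$$

This remains valid for $E=\emptyset$, where $M_E(s)=e^{As}$.

**Lemma 2.** *The times $t_k$ can be chosen, with $t_{k+1}-t_k=h_0$ for all large $k$, so that the following holds. If a solution of (5) has $w(0)\in X_u\setminus\{0\}$ and $w(t)\to0$, then $cw(t)>0$ for some $t>0$.*

*Proof.* Take $h_1>h_0$ large enough for Lemma 1 with $G=F_E$. For each integer $L\ge1$, consider the slowly decreasing gaps

$$
h^L_k:=\max\{h_0,\ h_1-k/L\}.
$$

Suppose that every $L$ fails. Then there are sequences $w^L_{k+1}=M_E(h^L_k)w^L_k$, starting at unit vectors of $X_u$ and tending to zero, with

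$$
cM_E(s)w^L_k\le0\qquad(k\ge0,\ 0\le s\le h_0).
$$

Let $k_L$ maximize $|w^L_k|$.

Suppose that $k_L$ is constant along a subsequence. Since $h_k^L\to h_1$ for each fixed $k$, a limit point of $w^L_0$ along it has a bounded orbit under $M_E(h_1)$. This contradicts Lemma 1. Hence $k_L\to\infty$.

Pass to a subsequence along which $h^L_{k_L}\to h\in[h_0,h_1]$ and

$$
w^L_{k_L+k}/|w^L_{k_L}|\to z_k\qquad\text{for every }k\in\mathbb Z.
$$

Consecutive gaps differ by at most $1/L$, so

$$
z_{k+1}=M_E(h)z_k,\qquad|z_k|\le|z_0|=1,\qquad cM_E(s)z_k\le0\quad(0\le s\le h_0).
$$

The matrix $M_E(h)-I$ is nonsingular by Lemma 1. Therefore the sums

$$
\sum_{k=0}^{m-1}z_k=(M_E(h)-I)^{-1}(z_m-z_0)
$$

are bounded. For each $s\in[0,h_0]$, the nonpositive sequence $cM_E(s)z_k$ is thus summable, and it tends to zero as $k\to+\infty$.

Any limit point $z$ of $(z_k)_{k\ge0}$ then has $cM_E(s)z=0$ on $[0,h_0]$. Differentiating gives $ce^{As}F_Ez=0$, so $z=0$ by observability. Hence $z_k\to0$.

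It follows that $z_0=\Pi z_0$, where $\Pi$ is the spectral projection of $M_E(h)$ for the open unit disc. But then $z_0=M_E(h)^k\Pi z_{-k}\to0$ as $k\to\infty$, contradicting $|z_0|=1$. ∎

**Folding the unparked states.** For $\delta>0$, let $\mathcal N_\delta$ be the open cone of all $x\ne0$ with $\operatorname{dist}(x/|x|,\mathcal A)<\delta$.

**Lemma 3.** *For every compact $\mathcal K\subset\mathbb R^n\setminus\mathcal P$ and every $\delta>0$, there is a continuous map $f:[0,1]\times\mathcal K\to\mathbb R^n$ such that*

$$
f(0,x)=x,\qquad f(s,x)\in\mathcal Sx,\qquad f(1,x)\in\mathcal N_\delta .
$$

*Proof.* Take the times of Lemma 2, with gaps equal to $h_0$ from the index $k_0$ on. Let $\Sigma$ be the compact set of unit vectors $w(0)\in X_u$ whose solutions of (5) have $\ell w(t_{k_0})=0$. By (4), these solutions tend to zero. By Lemma 2 and compactness, there are finitely many positive *test times* such that each of these solutions has $cw>0$ at some test time. Choose $k_1\ge k_0$ with $t_{k_1}$ later than all test times.

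Starting from an arbitrary pair $(x,\nu)$, run the following procedure.

- The sensors in $E$ transmit at $t_0,\dots,t_{k_1+m}$.
- At each test time, sensor $j$ transmits if and only if $cx>\nu_j$. Thus $\nu_j^+=\max\{\nu_j,cx\}$.
- No other transmission takes place.

Let $\psi_m(x,\nu)$ be the value of $x$ at $t_{k_1+m}$. The map $\psi_m$ is continuous and positively homogeneous.

Start the procedure from $(w_0,0)$, where $w_0\in X_u$ is a unit vector. Let $\beta\ge0$ be the final value of $\nu_j$, and put $\xi:=x(t_{k_1})-\beta p$. Since $F_Ep+b=0$, the vector $x-\beta p$ obeys (5) after $t_{k_1}$. By (4),

$$
\psi_m(w_0,0)=\beta p+M_E(h_0)^m\xi=\beta p+\mu^m(\ell\xi)v+o(1),\tag{6}
$$

uniformly in $w_0$ as $m\to\infty$.

If $\beta=0$, then sensor $j$ never transmitted. In that case $x$ is the solution of (5), and its output $cx$ is nonpositive at every test time. So $w_0\notin\Sigma$, and

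$$
\ell\xi=\mu^{k_1-k_0}\ell w(t_{k_0})\ne0 .
$$

By compactness, $\beta+|\ell\xi|$ is therefore bounded away from zero. Now either $v$ and $\ell$ both vanish, or $p$ and $v$ are independent. In both cases the norm of $\beta p+\mu^m(\ell\xi)v$ is bounded away from zero, uniformly in $m$ and $w_0$.

By (6), we can fix $m$ so that the open cone $\psi_m^{-1}(\mathcal N_\delta)$ contains the compact set

$$
Z:=\{(w_0,0):\ w_0\in X_u,\ |w_0|=1\}.
$$

On $\mathcal K$, the $X_u$-component of $Fx$ is bounded away from zero. Hence the $X_u$-component of $M(\tau)x=x+\Gamma(\tau)Fx$ grows exponentially in $\tau$, while its $X_{cs}$-component grows at most polynomially, uniformly on $\mathcal K$. It follows that $(M(\tau)x,Cx)/|M(\tau)x|$ approaches $Z$ uniformly. For a large $\tau$ we obtain

$$
f(1,x):=\psi_m(M(\tau)x,Cx)\in\mathcal N_\delta\qquad(x\in\mathcal K).
$$

This is the result of a silence of length $\tau$ followed by the procedure.

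Define $f(s,x)$ by the same rules, with all times multiplied by $s$. It is a finite composition of linear flows, linear resets and maxima, so it is jointly continuous. Clearly $f(0,x)=x$. For each $(s,x)$ with $s>0$, the transmissions that actually occur, closed by one of all sensors, form a burst. Thus $f(s,x)\in\mathcal Sx$. ∎

**From approximate to exact reachability.**

**Lemma 4.** *There are a nonsingular $\Phi_0\in\mathcal S$ and a set $\mathcal S_0\subset\mathcal S$ such that every $z\ne0$ has an open neighbourhood $U$ with*

$$
\Phi_0U\subset\mathcal S_0x\qquad\text{for all }x\in U .
$$

*The bursts defining $\mathcal S_0$ have a common duration, number of transmissions and positive dwell time.*

*Proof.* Let $m=2n-1$ and $h>0$. For $\theta\in[0,h)^m$, consider the burst of duration $mh$ in which sensor $j$ transmits at $kh-\theta_k$ and at $kh$, for $k=1,\dots,m$. The other sensors transmit only at the two ends. Its matrix $\Phi(\theta)$ is analytic in $\theta$.

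Put $\Lambda:=e^{Ah}+\Gamma(h)bc$. For $\theta=0$ and initial state $z$, the states $x_k=x(kh)$ satisfy

$$
x_k-x_{k-1}=\Lambda^{k-1}\Gamma(h)Fz .
$$

To first order, the extra transmission at $kh-\theta_k$ changes $x_k$ by $\theta_k\,bc(x_k-x_{k-1})$. This change is then propagated by $\Lambda$. Hence

$$
\frac{\partial\,\Phi(\theta)z}{\partial\theta_k}\Big|_{\theta=0}=\big(c\Lambda^{k-1}\Gamma(h)Fz\big)\,\Lambda^{m-k}b .\tag{7}
$$

Write $\Lambda=I+hD$, where $D\to A+bc$ as $h\to0$. For $0\le k_1<\dots<k_n\le m-1$, the binomial and Cauchy–Binet formulas give

$$
\det[\Lambda^{k_1}b,\dots,\Lambda^{k_n}b]=h^{n(n-1)/2}\big(V\det[b,Db,\dots,D^{n-1}b]+O(h)\big).
$$

Here $V=\det\big[\binom{k_l}{i}\big]_{0\le i<n,\ 1\le l\le n}$ is a nonzero multiple of a Vandermonde determinant. Since $(A+bc,b)$ is controllable, any $n$ of the vectors $b,\Lambda b,\dots,\Lambda^{m-1}b$ are independent for small $h$. By observability, the same holds for the rows $c,c\Lambda,\dots,c\Lambda^{m-1}$. Fix such an $h$, small enough that $\Phi(0)$ is also nonsingular.

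For $z\ne0$, at most $n-1$ of the $2n-1$ scalar factors in (7) vanish. So $\theta\mapsto\Phi(\theta)z$ has rank $n$ at $\theta=0$. By compactness of $\mathbb S^{n-1}$, there is $\theta^0\in(0,h)^m$ at which this rank is $n$ for all $z\ne0$, and at which $\Phi_0:=\Phi(\theta^0)$ is nonsingular.

Let $\Theta\subset(0,h)^m$ be a compact neighbourhood of $\theta^0$, and put $\mathcal S_0:=\Phi(\Theta)$. The map $(\theta,x)\mapsto(\Phi(\theta)x,x)$ is a submersion at $(\theta^0,z)$. So the image of $\Theta\times\mathbb R^n$ contains $\Phi_0U\times U$ for some open $U\ni z$. ∎

Call $\mathcal R\subset\mathbb R^n$ *invariant* if $\mathcal S\mathcal R\subset\mathcal R$. Lemma 4 implies

$$
\Phi_0\big(\overline{\mathcal R}\setminus\{0\}\big)\subset\operatorname{int}\mathcal R\qquad\text{for every invariant }\mathcal R.\tag{8}
$$

Suppose now that some $x_0$ cannot be sent into $\mathcal P$. Put

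$$
\mathcal R:=\{\lambda\Phi x_0:\ \lambda>0,\ \Phi\in\mathcal S\},\qquad\mathcal Q:=\mathcal R\cup(-\mathcal R).
$$

Both sets are invariant cones disjoint from $\mathcal P$. In particular they omit $0$. By time scaling, $\mathcal R$ is path connected.

**The set $\mathcal Q$ is path connected.** It suffices to find $z\ne0$ with $\pm z\in\overline{\mathcal R}$, because (8) then gives $\Phi_0z\in\mathcal R\cap(-\mathcal R)$.

If $F_E$ is Hurwitz, Lemma 3 with $\mathcal K=\{x_0,-x_0\}$ shows that $\pm p\in\overline{\mathcal R}$.

Otherwise, consider the burst of duration $mh_0$ in which the sensors in $E$ transmit with period $h_0$ and the others hold their opening values. It sends $x$ to

$$
x+(M_E(h_0)^m-I)F_E^{-1}Fx .
$$

After division by $\mu^m$ this tends to $(\ell'x)v$, where $\ell':=\ell F_E^{-1}F\ne0$. If $\ell'$ takes both signs on $\mathcal R$, then $\pm v\in\overline{\mathcal R}$, as required.

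If it does not, the closed convex hull $\mathcal G$ of $\mathcal R$ is an invariant cone contained in a half-space. It has interior points by (8). The subspace $\mathcal G\cap(-\mathcal G)$ is invariant and has no interior, so it is $\{0\}$, again by (8). By the Perron–Frobenius theorem, the spectral radius of $M(h)$ is an eigenvalue of $M(h)$ for every $h>0$.

This radius is less than one for small $h$, by Assumption 1. It is at least one for large $h$, by Lemma 1. So $M(h)-I=\Gamma(h)F$ is singular for some $h>0$, contradicting Lemma 1.

**Every sphere in $\mathcal Q$ contracts.** Let $\varphi:\mathbb S^k\to\mathcal Q$ be continuous, with $k\ge1$. Apply Lemma 3 to its image with $\delta=1/i$, and normalize. This makes $\varphi$ homotopic in $\mathcal Q$ to a map

$$
\varphi_i:\mathbb S^k\to\mathcal Q\cap\mathbb S^{n-1}\cap\mathcal N_{1/i}.
$$

The images of the $\varphi_i$ are compact and connected. Along a subsequence they converge in the Hausdorff metric to a compact connected set $\mathcal I\subset\mathcal A\cap\overline{\mathcal Q}$.

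Thus $\mathcal I$ is a point or a circular arc, and it has arbitrarily small contractible neighbourhoods. By (8), one such neighbourhood $W$ satisfies $\Phi_0W\subset\mathcal Q$. For a large $i$ in the subsequence, $\Phi_0\varphi_i$ takes its values in $\Phi_0W$, so it is null-homotopic in $\mathcal Q$. By time scaling, $\varphi_i$ is homotopic in $\mathcal Q$ to $\Phi_0\varphi_i$. Hence $\varphi$ is null-homotopic in $\mathcal Q$.

**The contradiction.** Start with the odd map $\mathbb S^0\to\mathcal Q$ given by $\pm1\mapsto\pm x_0$. By the last two steps, any continuous odd map $\mathbb S^k\to\mathcal Q$ extends to the upper hemisphere of $\mathbb S^{k+1}$. It then extends to the lower hemisphere by oddness. After $n$ steps we have a continuous odd map $\mathbb S^n\to\mathcal Q\subset\mathbb R^n\setminus\{0\}$, contradicting the Borsuk–Ulam theorem. So every state can be sent into $\mathcal P$.

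**Uniform bounds.** For each unit vector $z$, fix a burst that parks $\Phi_0z$. By Lemma 4, every $x$ near $z$ is sent exactly to $\Phi_0z$ by a burst of $\mathcal S_0$, and it is then parked by the fixed burst. Finitely many of these neighbourhoods cover $\mathbb S^{n-1}$. By linearity, this yields $N$, $T$ and $\Delta$.

**A single burst.** If all eigenvalues of $A$ are unstable, then $\mathcal P=\{0\}$. Take $\Phi\in\mathcal S$ of least rank. If its range contained some $z\neq0$, we could choose $\Psi\in\mathcal S$ with $\Psi z=0$, and $\Psi\Phi$ would have smaller rank. So $\Phi=0$. ∎

### 4.4 Proof of Theorem 2

**One cycle.** By Assumption 1, there are $h>0$, $K_1\ge1$ and $\vartheta\in(0,1)$ with $|M(h)^m|\le K_1\vartheta^m$ for all $m$. Also $|\nu_i(t)|\le|C_i|\max_{s\le t}|x(s)|$. Gronwall's inequality therefore gives $K_2$ such that

$$
|x(t)|+|\nu(t)|\le K_2|x(0)|
$$

throughout any burst of duration at most $\max\{h,T\}$.

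Let $m$ be the least positive integer with $K_0K_1K_2(1+H)^{n_0}\vartheta^m\le1/4$. Then $m=O(1+n_0\ln H)$, and $mh+T+\Delta\le H$ for large $H$.

Given a unit vector $x(0)$, let all sensors transmit with period $h$ until time $mh$. Then apply the burst of Theorem 1, and stay silent until $H$. By (2),

$$
|x(H)|\le\tfrac14,\qquad |x(t)|+|\nu(t)|\le K_3:=K_1K_2+1\quad(0\le t<H).
$$

This schedule has at most $q(m+1)+N$ transmissions, and dwell time $\min\{h,\Delta\}$.

**A finite table.** By continuity and homogeneity, the same schedule gives

$$
|x(H)|\le\tfrac12|x(0)|,\qquad|x(t)|+|\nu(t)|\le2K_3|x(0)|\quad(0\le t<H)\tag{9}
$$

on an open cone around the chosen unit vector. Finitely many such cones, with the origin added, cover $\mathbb R^n$. Iterating (9) gives (3) for any $K\ge4K_3$. ∎

## 5 Lower bounds on the transmission rate

### 5.1 An unstable oscillator

One family shows that both asynchrony and (H1) matter. Let

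$$
A=\begin{bmatrix}1&-\omega\\ \omega&1\end{bmatrix},\qquad B=-\begin{bmatrix}g_1&0\\0&g_2\end{bmatrix},\qquad C=I.\tag{10}
$$

**Theorem 3.**

*(a) Let $g_1>2$, $0<g_2\le g_1$ and $\omega>2g_1$. Then (10) satisfies Assumptions 1 and 2, and a single burst sends every state to zero. However, along every bounded solution with $x(0)\ne0$ in which the sensors always transmit together,*

$$
\liminf_{t\to\infty}\frac{N_i(t)}t\ge\frac{\omega}{2g_1}-1>0,\qquad i=1,2.
$$

*The same statements, with some positive lower bound, hold for all nearby triples.*

*(b) Let $g_1=g_2=g\in(1,\pi/2)$. There are $\kappa,\omega_0>0$ such that the following holds for $\omega\ge\omega_0$ and for every triple whose three matrices are each within $1/\omega$ of those in (10). Assumption 1, (H2) and (H3) hold, and $F_E$ has exactly two unstable eigenvalues for every proper subset $E$. Along every bounded solution with $x(0)\ne0$, under any schedule,*

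$$
\liminf_{t\to\infty}\frac{N_i(t)}t\ge\kappa\omega,\qquad i=1,2.
$$

The bounds concern individual solutions, so they apply whatever information a policy uses. In (b), no redistribution of the load can take either sensor below $\kappa\omega$.

**Remark 2.** Part (b) shows that the number one in (H1) is the best possible. It does not make (H1) necessary for an individual loop. For example, $A=C=I_3$ and $B=-2I_3$ give $u=2$, yet $M(\ln2)=0$.

### 5.2 Proof of Theorem 3

**Part (a).** The matrices $F$ and $F_{\{1\}}$ have negative trace and positive determinant. The eigenvalues of $A$ are $1\pm i\omega$. Since they are not real, $(A,b,c)$ is minimal for all nonzero $b$ and $c$. So Theorem 1 applies with $E=\{1\}$ and $j=2$. All these conditions are open.

For any triple with $A+A^T\ge2\alpha I$, $\alpha>0$, and $\sigma:=2|A^{-1}||BC|\in(0,1)$, we have

$$
M(h)=e^{Ah}\big(I+A^{-1}(I-e^{-Ah})BC\big),\qquad|M(h)x|\ge(1-\sigma)e^{\alpha h}|x| .
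$$

Under synchronous transmission, this gives

$$
|x(t)|\ge(1-\sigma)^{N_i(t)}e^{\alpha t}|x(0)|.
$$

Boundedness then forces

$$
\liminf_{t\to\infty}\frac{N_i(t)}t\ge\frac{\alpha}{-\ln(1-\sigma)}\ge\alpha\Big(\frac1\sigma-1\Big).
$$

For (10) we have $\alpha=1$ and $\sigma\le2g_1/\omega$. The conditions $\alpha>0$ and $\sigma<1$ persist for nearby triples.

**Part (b), the hypotheses.** All implied constants below depend only on $g$, and $\omega$ is large. Every $F_E$, including $F$, has determinant $\omega^2+O(1)$ and trace $2-g\,\#E+O(1/\omega)$. Since $1<g<2$, the assertions on eigenvalues follow. Minimality follows as in (a).

**Growth while one sensor holds.** Fix $1<\beta'<\beta<\pi/(2g)$, and put $\gamma:=(1-2g\beta/\pi)/2>0$. Let $[0,t^*)$ be the maximal interval on which

$$
x\ne0,\qquad |\nu_i|\le\beta|x|\quad(i=1,2).
$$

We have $t^*>0$, because $|C_i|\le1+1/\omega<\beta'$.

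Let $s<t<t^*$, and suppose that sensor 1 does not transmit in $(s,t)$. On $[s,t]$ put $w:=x+A^{-1}B_1\nu_1(s)$. Then $|w|=(1+O(1/\omega))|x|$ and $\dot w=Aw+B_2\nu_2$. In polar coordinates $w=\rho(\cos\phi,\sin\phi)$, this gives

$$
\dot\rho/\rho\ge1-g\beta|\sin\phi|-O(1/\omega),\qquad\dot\phi=\omega+O(1).
$$

The integral of $|\sin|$ over an interval of length $l$ is at most $2l/\pi+2$. Changing variables from time to $\phi$, we get

$$
\int_s^t|\sin\phi(\tau)|\,d\tau\le\big(2/\pi+O(1/\omega)\big)(t-s)+O(1/\omega).
$$

Hence, for some $K_4>0$ depending only on $g$,

$$
\ln\frac{|x(t)|}{|x(s)|}\ge\gamma(t-s)-\frac{K_4}\omega .\tag{11}
$$

The same estimate holds when sensor 2 does not transmit in $(s,t)$, with $\cos$ in place of $\sin$.

**A held value never becomes dominant.** Apply (11) with $s$ the last transmission time of sensor $i$. For large $\omega$ and $t<t^*$,

$$
|\nu_i(t)|\le(1+1/\omega)e^{K_4/\omega}|x(t)|\le\beta'|x(t)| .\tag{12}
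$$

Summing (11) over the holding intervals of sensor $i$ gives

$$
\ln\frac{|x(t)|}{|x(0)|}\ge\gamma t-\frac{K_4}\omega N_i(t).\tag{13}
$$

Suppose that $t^*<\infty$. Then $x(t^*)\ne0$ by (13). Also, (12) holds at $t^*$, whether or not a transmission occurs there. Since $\beta'<\beta$ and $\nu$ is constant just after $t^*$, the interval could be extended, a contradiction.

So (13) holds for all $t$, and the claim follows with $\kappa=\gamma/K_4$. ∎

## 6 Output feedback and robustness

Parking is an exact condition, but a table policy relies only on the inequalities (9). It therefore tolerates errors.

**Proposition 1.** *Fix $H$ and the policy constructed for Theorem 2. There are $\delta,K'>0$ and a norm $\|\cdot\|$ on $\mathbb R^{n+q}$ with the following property. Suppose that:*

- *the table is consulted at time $kH$ with an estimate $\hat x_k$ of the state;*
- *the matrices $A,B,C$ are perturbed by at most $\delta$;*
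- *each sampling and transmission instant is postponed by at most $\delta$;*
- *disturbances of size at most $d$ are added to $\dot x$ and to the samples.*

*Then the value $z_k$ of $(x,\nu)$ just before $kH$ satisfies*

$$
\|z_{k+1}\|\le\tfrac56\|z_k\|+K'\big(|\hat x_k-x(kH)|+d\big).
$$

*Proof.* Put $\|(x,\nu)\|:=|x|+|\nu|/(12K_3)$. Without perturbations, the selected schedule gives $z_{k+1}=\Psi x(kH)$, where $\Psi$ is one of finitely many matrices. By (9), $\|\Psi\hat x_k\|\le\frac23|\hat x_k|$. For a suitable $K'$, it follows that

$$
\|\Psi x(kH)\|\le\tfrac23\|z_k\|+K'|\hat x_k-x(kH)| .
$$

For each schedule, the linear map $z_k\mapsto z_{k+1}$ depends continuously on the matrices and on the instants. This remains true when simultaneous transmissions are separated, because the resets of different sensors commute. For small $\delta$, each of the finitely many maps thus changes by at most $1/6$ in norm. The disturbances contribute at most a constant times $d$ over one cycle. ∎

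With an exact model and no disturbances, (H2) provides an observer

$$
\dot{\hat x}=A\hat x+B\nu+L(y-C\hat x)
$$

whose error decays exponentially. If it is placed in the sensing node, as in [1], Proposition 1 gives global exponential stability at the same transmission rate.

The constants $\delta$ and $K'$ depend on $H$. We do not claim a margin that is uniform as the rate tends to zero.

## 7 Examples

### 7.1 The two loops of Forni et al.

The first example in [1] is the plant $(s+2)/((s+1)(s-3))$ under negative feedback with gain $9$. Its realization is minimal and has one unstable pole. Theorem 2 applies with $E=\emptyset$, so its single sensor has no positive rate limit.

The second example has

$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=-\begin{bmatrix}2.1961&0.7545\\0.7545&2.7146\end{bmatrix},\qquad C=I .
$$

Disconnecting either sensor destabilizes this loop. However, $F_{\{2\}}$ is triangular, with eigenvalues $1$ and $-1.7146$, and $(A,B_1,C_1)$ is minimal. Both eigenvalues of $A$ are unstable. By Theorem 1, one finite schedule, independent of the state, brings this loop exactly to the origin.

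### 7.2 An arbitrarily weak second sensor

In (10), take $g_1=3$ and $\omega=600$.

For $g_2=0$ the second sensor has no effect. The estimate in the proof of Theorem 3(a) then shows that the first sensor needs at least $99$ transmissions per unit time, under any stabilizing policy.

For $0<g_2\le3$ the same bound holds for all synchronous policies. Under asynchronous policies the infimal rate is zero, however small $g_2$ is. The infimal rate is therefore discontinuous at $g_2=0$.

## 8 Conclusions

For generic linear loops, lazy sensors that know the state face no positive rate limit if some of them can be disconnected leaving at most one unstable pole. This requires no change to the controller or to the holds. On some open sets of such loops synchronous policies do face a limit, and with two remaining unstable poles a limit can bind all policies. Explicit bounds on the length of a parking burst, and a full classification of the loops with $u\ge2$, remain open.
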